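# On the Certification of Adaptive Sequential Monte Carlo Methods in Well-Specified Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive sequential Monte Carlo methods use empirical criteria to judge the quality of their samples. We ask whether such a criterion can bound the actual error. We consider a bootstrap-type algorithm with $N$ particles and multinomial resampling at arbitrary adaptive times, and we monitor the effective sample size of its ancestral families. Suppose that the data are drawn from the model, and that the likelihood of each observation varies across states by a factor of at most $\kappa$. We prove that the expected error, on the event that the criterion has never fallen below $m$, is at most $34\kappa\sqrt{\log N/m}$. The expectation is over the data and the run. The bound covers the relative error of the normalizing constant and the error of any $[0,1]$-valued path functional. It needs no mixing, does not depend on the dimension or the horizon, and is optimal in $m$ up to the logarithm. A variant that also tests simulated observations needs no bound on the likelihoods and depends logarithmically on the horizon. Examples show that the result fails for arbitrary data, for the ordinary effective sample size, and if the criterion is inspected only at the end.

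**Key-words:** Sequential Monte Carlo methods, Feynman-Kac formulae, adaptive resampling, effective sample size, a posteriori error bounds.

## 1 Introduction

Sequential Monte Carlo methods approximate a flow of Feynman-Kac measures by a population of weighted particles. In practice the user watches an empirical criterion, usually the effective sample size, and resamples when it crosses a threshold. The same criterion is then read as evidence that the run has succeeded. This is hard to justify, because the particles seem unable to report on a region that none of them has visited. We show that, in a well-specified model, a genealogical version of the criterion does provide such evidence.

Del Moral, Doucet and Jasra [3] proved that empirical criteria concentrate around their limiting values, and coupled the adaptive algorithm to one with a deterministic schedule. Their constants depend on the horizon or on mixing parameters. Whiteley, Lee and Heine [16] and Huggins and Roy [12] turn control of an effective sample size into error bounds, with constants that depend on the Feynman-Kac semigroup. The recent bounds of [10] involve divergences from the unknown target. None of these quantities can be read from a run.

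The genealogical variance estimators of [1, 6, 14] can be read from a run, and are the closest earlier work. They are consistent as $N\to\infty$, but do not say whether a given $N$ is large enough. Chatterjee and Diaconis [2] showed that the gap is serious even for importance sampling: both the empirical variance and the largest normalized weight can declare convergence wrongly. The diagnostics of [5, 11] are rigorous for well-specified models, but they work on simulated data whose latent variables are known.

Our bound concerns a single run on the observed data, holds at finite $N$, and has explicit constants. It rests on two facts.

- For any data, a run whose weight is spread over many families is unlikely to *overestimate* the normalizing constant.
- If the data come from the model, the ratio of the estimate to the true value is a martingale.

Mass that is lost in some runs must therefore be gained in others. When each observation carries bounded information and we stop at the first alarm, little can be gained, and so little can be lost. To remove the dependence on time, we show that a particle system with finitely many resampling steps sees only a part of the model with finite total information.

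Several ingredients have precedents. The martingale property of weights under the law of the data goes back to Kong, Liu and Wong [13]. Our product inequality (Lemma 3.2) extends an identity for two families in [14], and is related to the tree expansions of [4] and the negative dependence studied in [9]. The mean square family size is a standard diagnostic in population annealing [15]. Simulated observations are used for a different convergence test in [8].

### 1.1 Structure of the Article

Section 2 describes the models, the algorithm and the results. Section 3 studies the ancestral families, and Section 4 proves the main theorem. Section 5 treats unbounded likelihood ratios. Section 6 gives applications, and Section 7 discusses sharpness and the hypotheses. One technical proof is left to the appendix.

## 2 The Main Result

### 2.1 Distribution models on path spaces

#### 2.1.1 Some Notation

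We write $\mu(f)=\int f\,d\mu$. A Markov kernel $M$ acts on measures by $\mu\mapsto\mu M$ and on functions by $f\mapsto Mf$. We set $\mathbb E[X;B]=\mathbb E[X1_B]$, $x^+=\max(x,0)$ and $\inf\emptyset=\infty$. All spaces are standard Borel and all maps are jointly measurable.

#### 2.1.2 Distribution Models

Let $Y=(Y_t)_{t\ge1}$ be the data, with natural filtration $(\mathcal Y_t)$. Let $E_t=E^{t+1}$ be a space of paths, and let $\eta_0$ be a probability measure on $E_0$. For $t\geq1$ we are given:

- a Markov kernel $M_t$ from $E_{t-1}$ to $E_t$, which appends one coordinate to a path;
- for each $x\in E_t$, a strictly positive probability density $y\mapsto G_t(x,y)$ with respect to a common reference measure.

The kernel, the densities and the reference measure may depend on $Y_1,\dots,Y_{t-1}$. Define

$$\eta_t^-=\eta_{t-1}M_t,\qquad p_t(y)=\eta_t^-(G_t(\cdot,y)),\qquad g_t=\frac{G_t(\cdot,Y_t)}{p_t(Y_t)},$$

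$$\eta_t(dx)=g_t(x)\,\eta_t^-(dx),\qquad Z_t=\prod_{s\le t}p_s(Y_s).$$

We use two conditions.

**(D)** Given $\mathcal Y_{t-1}$, the observation $Y_t$ has density $p_t$.

**(G)** There is $\kappa\ge1$ such that $G_t(x,y)\le\kappa\,G_t(x',y)$ for all $t,x,x',y$.

Condition (G) is the bounded ratio condition of [3], with one constant for all times. It implies $1/\kappa\le g_t\le\kappa$.

Condition (D) says that the model is well specified. It holds for a hidden Markov model that generates its own data, and $\eta_t$ is then the smoothing distribution. It also holds for a static Bayesian model with data from the prior predictive law, when $M_t$ is any Markov chain Monte Carlo move preserving the posterior given $\mathcal Y_{t-1}$. The last marginal of $\eta_t$ is then the posterior given $\mathcal Y_t$. These moves need not mix.

### 2.2 Adaptive sequential Monte Carlo

We start with $N\ge2$ independent particles $\xi_0^i\sim\eta_0$, with weights $\omega_0^i=1/N$. Step $t\geq 1$ has three parts.

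1. **Selection.** An arbitrary function of the past decides whether to resample. If so, parents $a^1,\dots,a^N$ are drawn independently given the past, with
$$\sum_k\mathbb P(a^k=i\mid\text{past})=N\omega^i_{t-1}\Big/\sum_l\omega^l_{t-1},$$
and every weight is reset to the average weight. Otherwise nothing changes.
2. **Mutation.** Each path is extended independently according to $M_t$, giving $\xi_t^i$.
3. **Weighting.** The weight of particle $i$ is multiplied by $G_t(\xi_t^i,Y_t)$, giving $\omega_t^i$.

This covers multinomial, residual and stratified resampling, and the selection kernel and all four triggering criteria of [3]. The algorithm is of bootstrap type: $M_t$ depends neither on $Y_t$ nor on the other particles. Its random inputs are independent of $Y$. The estimates are

$$Z_t^N=\sum_i\omega_t^i,\qquad \eta_t^N=\frac1{Z_t^N}\sum_i\omega_t^i\delta_{\xi_t^i},\qquad\text{and we set}\quad L_t=Z_t^N/Z_t .$$

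Let $\mathcal F_t^-$ be generated by $\mathcal Y_{t-1}$ and the run up to the mutation of step $t$. Let $\mathcal F_t=\mathcal F_t^-\vee\mathcal Y_t$, and let $\mathcal F_0$ be generated by the initial particles and any randomized thresholds.

### 2.3 An ancestral criterion

**Definition 2.1** *Family $j$ is the set of descendants of $\xi_0^j$. Let $F_t^j$ be its share of the total weight after step $t$, and put $S_t=\sum_j(F_t^j)^2$. Let $S_t^-$ be the same quantity just before the weighting of step $t$. The ancestral effective sample size and the alarm time are*

$$A_t=1/S_t^-,\qquad \tau=\inf\{t\ge1:A_t<m\}.$$

Computing $A_t$ costs $O(N)$ operations per step. Without resampling it is the ordinary effective sample size.

### 2.4 Statement of some results

Below, a *test function* is a $[0,1]$-valued function of the path. It may depend on all the data, but not on the particles.

**Theorem 2.2** *Assume (D) and (G), and let $1\le m\le N$. For multinomial resampling, with any number of selections, put*

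$$\varepsilon=34\,\kappa\sqrt{\frac{\log N}{m}} .$$

*For any scheme of Section 2.2 that performs at most $R$ selections, put instead*

$$\varepsilon=13\,\kappa\sqrt{\frac{\log (N(R+1))}{m}} .$$

*(i) For every $(\mathcal F_t)$-stopping time $\rho$, we have $\mathbb E[\,|L_\rho-1|;\ \rho<\tau]\le\varepsilon$. In particular, for all $x>0$,*

$$\mathbb P\Big(\exists\, t<\tau:\ |Z_t^N/Z_t-1|\ge x\Big)\le\varepsilon/x .$$

*(ii) For every $(\mathcal Y_t)$-stopping time $\sigma$ and every test function $f$,*

$$\mathbb E\big[\,|\eta_\sigma^N(f)-\eta_\sigma(f)|;\ \sigma<\tau\big]\le\varepsilon .$$

Thus, when $m\gg\kappa^2\log N$, the algorithm may fail, but it is unlikely to fail without an alarm.

Condition (G) can be removed by strengthening the test. Before each weighting, draw $q$ independent pseudo-observations from the particle predictive density $p_t^N$, which is the weighted average of the densities $G_t(\xi_t^i,\cdot)$. Say that a value $y$ *fails* if weighting with it would give $S_t>1/m$. Let $\tau'$ be the first step at which a pseudo-observation or the real observation fails.

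**Theorem 2.3** *Assume only (D). For any scheme of Section 2.2, any $2\le m\le N$, any $n,q\ge1$ and any test function $f$, both*

$$\mathbb E[\,|L_n-1|;\ n<\tau']\qquad\text{and}\qquad\mathbb E[\,|\eta_n^N(f)-\eta_n(f)|;\ n<\tau']$$

*are at most $9\sqrt{\log(nm)/m}+2/(q+1)$.*

There is also a converse. Attach to the initial state an independent fair sign that is ignored by the dynamics, the likelihoods and the algorithm. Its posterior mean is $0$, and its particle estimate has mean square error exactly $\mathbb E S_n$.

**Proposition 2.4** *Under (D), for $m\geq1$,*

$$\mathbb P(\tau\le n)\le8m\big(\mathbb ES_n+\mathbb E(L_n-1)^2\big).$$

Hence the alarm is likely only if one of two actual root mean square errors is at least of order $m^{-1/2}$.

**Remark 2.5** All these bounds average over the data. They certify the approximation on path space, so the alarm rings once the genealogy has coalesced, even if the last marginal is still accurate. The constants are conservative. Section 7 shows that $m^{-1/2}$ cannot be improved. We do not determine whether the logarithms are needed.

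## 3 Description of the family measures

Define

$$U_t^j=\frac1{Z_t}\sum_{i\,\in\text{ family }j}\omega_t^i\,\delta_{\xi_t^i}.$$

Let $U_t^{j,-}$ be the corresponding measure just before weighting, with $Z_{t-1}$ in place of $Z_t$. Then

$$U_t^j(f)=U_t^{j,-}(g_tf),\qquad U_t^j(1)=L_tF_t^j,\qquad\sum_jU_t^{j,-}(1)=L_{t-1}.$$

### 3.1 Martingale properties

**Lemma 3.1** *Assume (D). For every $\mathcal F_t^-$-measurable finite signed measure $\nu$ on $E_t$,*

$$\mathbb E[\nu(g_t)\mid\mathcal F_t^-]=\nu(1).\tag{3.1}$$

*The mass of each family, and hence the total mass $L$, is a martingale along $\mathcal F_0\subset\mathcal F_1^-\subset\mathcal F_1\subset\cdots$, with $L_0=1$.*

**Proof:** The random inputs are independent of the data, so $Y_t$ has density $p_t$ given $\mathcal F_t^-$. Since $0<p_t<\infty$ almost everywhere, the left side of (3.1) is the integral of $\nu(G_t(\cdot,y))$ over $y$, which is $\nu(1)$. This handles the weighting. Selection preserves each family mass in conditional mean, and mutation does not change it. ∎

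### 3.2 A product inequality

In this subsection the data are fixed and arbitrary, and neither (D) nor (G) is used. We write $\mathbb E_Y$ and $\mathbb P_Y$ for conditioning on $Y$. For nonnegative $f_1,\dots,f_k$, set

$$\Lambda(U;f_1,\dots,f_k)=\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{l=1}^kU^{j_l}(f_l).$$

**Lemma 3.2** *We have*

$$\mathbb E_Y[\Lambda(U_t^-;f_1,\dots,f_k)\mid\mathcal F_{t-1}]\le\Lambda(U_{t-1};M_tf_1,\dots,M_tf_k).\tag{3.2}$$

*Moreover, for $(U,\eta)=(U_t,\eta_t)$ or $(U_t^-,\eta_t^-)$,*

$$\mathbb E_Y\,\Lambda(U;f_1,\dots,f_k)\le\prod_l\eta(f_l).$$

The proof is in the appendix. The product $\prod_j(1+U^j(\psi))$ is the sum over $k\geq 0$ of $\Lambda(U;\psi,\dots,\psi)/k!$, with $k$ arguments. Expanding in this way gives, for $\varphi,\psi\ge0$,

$$\mathbb E_Y\prod_j(1+U^j(\psi))\le e^{\eta(\psi)},\tag{3.3}$$

$$\mathbb E_Y\sum_{i\ne j}U^i(\varphi)U^j(\varphi)\prod_{k\ne i,j}(1+U^k(\psi))\le\eta(\varphi)^2e^{\eta(\psi)}.\tag{3.4}$$

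We also need a deterministic estimate. Let $\mu>0$, $0<x\le1$ and $\lambda=\mu x/4$. Suppose $S_t\le1/\mu$ and $L_t>1+x$. Since $\log(1+u)\ge u-u^2/2$ for $u\ge0$,

$$\prod_j(1+\lambda U_t^j(1))\ge\prod_j\big(1+\lambda(1+x)F_t^j\big)\ge e^{\lambda(1+x)-2\lambda^2/\mu}=e^{\lambda+\mu x^2/8}.\tag{3.5}$$

**Lemma 3.3** *Let $B\subset\{S_t\le1/\mu\}$ be an event and let $f$ be a test function. Then, for $0<x\le1$,*

$$\mathbb P_Y(B,\ L_t>1+x)\le e^{-\mu x^2/8},\tag{3.6}$$

$$\mathbb E_Y[\,|\eta_t^N(f)-\eta_t(f)|;B]\le\mathbb E_Y[(1-L_t)^+;B]+7/\sqrt\mu.\tag{3.7}$$

**Proof:** The first bound follows from (3.3), (3.5) and Markov's inequality.

For the second, put $\Delta(f)=L_t\eta_t^N(f)-\eta_t(f)$ and $B'=B\cap\{L_t\le2\}$. On $B'$ we have $\sum_jU_t^j(f)^2\le4/\mu$. So (3.3) with $\psi=\lambda f$ gives

$$\mathbb E_Y[e^{\lambda\Delta(f)-2\lambda^2/\mu};B']\le1\qquad(\lambda\ge0).$$

Taking $\lambda=\mu x/4$ yields $\mathbb P_Y(B',\Delta(f)>x)\le e^{-\mu x^2/8}$ for every $x>0$. Therefore $\mathbb E_Y[\Delta(f)^+;B']\le\sqrt{2\pi/\mu}$.

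Now $\eta_t^N(f)-\eta_t(f)=\Delta(f)+(1-L_t)\eta_t^N(f)$. Applying this to $f$ and to $1-f$, we get

$$|\eta_t^N(f)-\eta_t(f)|\le\Delta(f)^++\Delta(1-f)^++(1-L_t)^+.$$

Finally, $\mathbb P_Y(B\setminus B')\le e^{-\mu/8}$ by (3.6), and $2\sqrt{2\pi/\mu}+e^{-\mu/8}\le7/\sqrt\mu$. ∎

It remains to control the missing mass $(1-L_t)^+$.

## 4 Concentration analysis

Throughout this section we assume (D) and (G) and fix an integer $R\ge0$. Summing (3.6) over $t$ would introduce the horizon, so we prove a maximal inequality instead.

### 4.1 An information cut-off

For a path $x$, let $W_t(x)=\prod_{s\le t}g_s(x_0,\dots,x_s)$. Put

$$b=2N^{R+1},\qquad \chi_t=1\{W_s\le b\text{ for all }s<t\}.$$

The function $\chi_t$ depends only on $\mathcal Y_{t-1}$ and on the path up to time $t-1$, and $\chi_t\le\chi_{t-1}$. The first lemma shows that the particles do not notice this cut-off.

**Lemma 4.1** *Suppose that at most $R$ selections occur in steps $1,\dots,t$, and that $L_s\le2$ for all $s<t$. Then $\chi_t(\xi_t^i)=1$ for every $i$.*

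**Proof:** Let $R_s$ be the number of selections up to step $s$. We claim that

$$W_s(\xi_s^i)\le N^{R_s+1}\,\omega_s^i/Z_s .$$

This is an equality at $s=0$. Weighting multiplies both sides by $g_s(\xi_s^i)$. At a selection, a child receives the average weight, which is at least $1/N$ times the weight of its parent. The claim follows by induction. Since $\omega_s^i/Z_s\le L_s$, every ancestor at a time $s<t$ has $W_s\le b$. ∎

The second lemma shows that the truncated model carries finite total information.

**Lemma 4.2** *Let $d_t=\eta_t^-(\chi_t|g_t-1|)$. Then $\sum_{t\ge1}\mathbb E\,d_t^2\le4\log(\kappa b)$.*

**Proof:** We have $\eta_t^-((\sqrt{g_t}+1)^2)\le4$, and $(\sqrt u-1)^2\le u\log u-u+1$ for $u>0$. By the Cauchy-Schwarz inequality,

$$d_t^2\le4\,\eta_t^-\big(\chi_t(g_t\log g_t-g_t+1)\big).$$

By (3.1), the term $1-g_t$ has mean zero. Hence $\mathbb E\,d_t^2\le4\,\mathbb E\,\eta_t(\chi_t\log g_t)$.

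Let $w_t=\sum_{s\le t}\chi_s\log g_s$. This is $\log W$ stopped when $W$ first exceeds $b$, so $w_t\le\log(\kappa b)$. The function $w_{t-1}$ is bounded and depends only on $\mathcal Y_{t-1}$ and the path up to $t-1$. So (3.1) gives

$$\mathbb E\,\eta_t(w_{t-1})=\mathbb E\,\eta_t^-(w_{t-1})=\mathbb E\,\eta_{t-1}(w_{t-1}).$$

The sum therefore telescopes:

$$\sum_{t\le n}\mathbb E\,\eta_t(\chi_t\log g_t)=\mathbb E\,\eta_n(w_n)\le\log(\kappa b).\qquad∎$$

### 4.2 A maximal inequality

**Proposition 4.3** *For $\lambda>0$, let $\Pi_t=\prod_j(1+\lambda U_t^j(\chi_t))$. Then, for every $z>0$,*

$$\mathbb P\big(\exists\,t\ge0:\ \Pi_t\ge ze^\lambda\big)\le\frac{1+2\lambda^2\log(\kappa b)}{z}.$$

**Proof:** By (G), the products below are bounded at each fixed time. For $a\in[0,1]$, set

$$P_t(a)=\prod_j\Big(1+\lambda U_t^{j,-}\big(\chi_t(1-a+ag_t)\big)\Big).$$

Then $\Pi_t=P_t(1)$, and Taylor's formula gives

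$$\Pi_t\le P_t(0)+P_t'(0)+D_t,\qquad D_t=\int_0^1(1-a)\,|P_t''(a)|\,da .$$

We treat the three terms in turn.

Expand $P_t(0)$ in terms of $\Lambda$. By (3.2) and $M_t\chi_t\le\chi_{t-1}$, we have $\mathbb E[P_t(0)\mid\mathcal F_{t-1}]\le\Pi_{t-1}$.

The derivative $P_t'(0)$ is the integral of $g_t-1$ against an $\mathcal F_t^-$-measurable measure. By (3.1), it has conditional mean zero.

For the remainder, use (3.4) with $\varphi=\lambda\chi_t|g_t-1|$ and $\psi=\lambda\chi_t(1-a+ag_t)$. Since $\eta_t^-(\psi)\le\lambda$, we obtain $\mathbb E_Y|P_t''(a)|\le\lambda^2d_t^2e^\lambda$. Lemma 4.2 then gives

$$\sum_t\mathbb ED_t\le2\lambda^2e^\lambda\log(\kappa b).$$

Thus $\Pi_t-\sum_{s\le t}D_s$ is a supermartingale, and $\Pi_0=(1+\lambda/N)^N\le e^\lambda$. For every bounded stopping time $\rho$,

$$\mathbb E\,\Pi_\rho\le e^\lambda\big(1+2\lambda^2\log(\kappa b)\big).$$

Apply this to the first time that $\Pi_t\ge ze^\lambda$, truncated at $n$, and let $n\to\infty$. ∎

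### 4.3 Conservation of mass

Let $\tau_R$ be the minimum of $\tau$ and the step of the $(R+1)$-th selection. Note that $\{t<\tau_R\}\in\mathcal F_t^-$. Put

$$\mu=m/\kappa^2,\qquad\ell=\log(N(R+1)),\qquad r=\sqrt{32\ell/\mu}.$$

By (G), weighting multiplies each family share by at most $\kappa$. Also $S_0=1/N$. Hence

$$S_t\le1/\mu\qquad\text{for all }t<\tau.\tag{4.1}$$

If $r\le1$, then $N\ge m\ge32\kappa^2\log N$. This implies

$$N>100,\qquad2\kappa\le N,\qquad3\kappa/N\le r/10,\qquad7/\sqrt\mu\le r.\tag{4.2}$$

**Proposition 4.4** *If $r\le1$, then for every $(\mathcal F_t)$-stopping time $\rho$,*

$$\mathbb E[(1-L_\rho)^+;\rho<\tau_R]\le1.1\,r,\qquad\mathbb E[(L_\rho-1)^+;\rho<\tau_R]\le1.1\,r.$$

**Proof:** Let $\theta=\inf\{t<\tau_R:L_t>1+r\}$, and take $\lambda=\mu r/4\le N/4$. On $\{\theta<\infty\}$, Lemma 4.1 applies at time $\theta$. By (4.1) and (3.5), we then have $\Pi_\theta\ge e^{\lambda+4\ell}$. Since $\log(\kappa b)\le(R+2)\log N\le2(R+1)N$, Proposition 4.3 gives

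$$\mathbb P(\theta<\infty)\le\frac{1+N^3(R+1)/4}{N^4(R+1)^4}\le\frac1N .$$

Also, by (G), $L_\theta\le2\kappa$ on this event.

Let $\widetilde L_t=L_{t\wedge\theta\wedge(\tau_R-1)}$. Its increment at time $t$ is $1\{t\le\theta,\ t<\tau_R\}(L_t-L_{t-1})$, and the indicator is $\mathcal F_t^-$-measurable. So $\widetilde L$ is a bounded martingale of mean one. It stays at or below $1+r$ unless $\theta<\infty$. Therefore

$$\mathbb E(1-\widetilde L_\rho)^+=\mathbb E(\widetilde L_\rho-1)^+\le r+2\kappa/N .$$

On $\{\rho<\tau_R,\ \theta=\infty\}$ we have $L_\rho=\widetilde L_\rho$. The first expectation in the statement is thus at most $r+3\kappa/N$.

By optional stopping for the nonnegative martingale $L$, the second is at most

$$r+\mathbb E[L_\rho;\theta\le\rho<\infty]\le r+\mathbb E[L_\theta;\theta<\infty]\le r+2\kappa/N.$$

We conclude with (4.2). ∎

### 4.4 Proof of Theorem 2.2

The expectations in (i) and (ii) never exceed $2$, and in both cases below $\varepsilon\ge2.2\,r$. We may therefore assume $r\le1$.

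Given $Y$, the time $\sigma$ and the function $f$ are fixed. So (3.7) applies with $B=\{\sigma<\tau_R\}$, by (4.1). Together with Proposition 4.4 and (4.2), this gives

$$\mathbb E[\,|L_\rho-1|;\rho<\tau_R]\le2.2\,r,\qquad\mathbb E[\,|\eta_\sigma^N(f)-\eta_\sigma(f)|;\sigma<\tau_R]\le2.1\,r.\tag{4.3}$$

**At most $R$ selections.** Here $\tau_R=\tau$, and $2.2\sqrt{32}<13$.

**Multinomial resampling.** Take $R=N^2-1$, so that $r=\kappa\sqrt{96\log N/m}$. Let $\zeta$ be the step of the $R$-th selection. We show that $\zeta<\tau$ is unlikely.

A multinomial selection leaves $L$ unchanged and multiplies $1-S$ by $1-1/N$ in conditional mean. In terms of the family masses $u_j$,

$$L(1-S)=\sum_ju_j-\frac{\sum_ju_j^2}{\sum_ju_j}.$$

This function is concave, so by Lemma 3.1 weighting does not increase its conditional mean. Hence $L(1-S)(1-1/N)^{-k}$, where $k$ counts the selections so far, is a nonnegative supermartingale along the filtration of Lemma 3.1.

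Stop it just before the weighting of step $\zeta$. On $\{\zeta<\tau\}$ we have $S_\zeta^-\le1/m\le1/2$, so

$$\mathbb E[L_\zeta;\zeta<\tau]=\mathbb E[L_{\zeta-1};\zeta<\tau]\le2(1-1/N)^{R}\le2e^{1-N}\le1/N .$$

Now $\zeta<\tau$ implies $\zeta<\tau_R$, and $1\le L_\zeta+(1-L_\zeta)^+$. Proposition 4.4 gives

$$\mathbb P(\zeta<\tau)\le1/N+1.1\,r.$$

If $\tau_R\le\rho<\tau$, then $\zeta<\rho<\tau$. By optional stopping, this event adds at most

$$\mathbb E[1+L_\rho;\ \zeta<\rho<\tau]\le\mathbb P(\zeta<\tau)+1/N\le1.2\,r$$

to the first bound in (4.3). The corresponding event adds at most $\mathbb P(\zeta<\tau)$ to the second. Both totals are at most $3.4\,r$, and $3.4\sqrt{96}<34$.

For the last assertion of (i), let $\rho$ be the first time that $|L_t-1|\ge x$. ∎

## 5 Unbounded likelihood ratios

We prove Theorem 2.3. Stop the run just before weighting if a pseudo-observation fails, just after weighting if the real observation fails, and at step $n$ at the latest. Let $\rho$ be the number of real observations processed. Including the pseudo-observations in $\mathcal F_t^-$, we have $\{t\le\rho\}\in\mathcal F_t^-$. Hence $\mathbb EL_\rho=1$.

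**The mass carried by a real failure.** Let $\alpha_t$ be the $p_t^N$-probability of the set of failing values, and let $J_t=1\{t\le\tau'\}L_{t-1}$. Since $L_t=L_{t-1}p_t^N(Y_t)/p_t(Y_t)$, condition (D) gives

$$\mathbb E[L_t1\{Y_t\text{ fails}\}\mid\mathcal F_t^-]=L_{t-1}\alpha_t.$$

Averaging over the pseudo-observations, we find

$$\mathbb E[L_\rho;S_\rho>1/m]=\sum_{t\le n}\mathbb E\big[J_t\,\alpha_t(1-\alpha_t)^q\big],$$

$$1\ge\mathbb E[L_\rho;\tau'\le n]=\sum_{t\le n}\mathbb E\big[J_t\,(1-(1-\alpha_t)^{q+1})\big].$$

Since $(q+1)\alpha(1-\alpha)^q\le1-(1-\alpha)^{q+1}$, the first sum is at most $1/(q+1)$.

**The remaining mass.** Put $r=4\sqrt{\log(nm)/m}$. The theorem is trivial if $r>1$. Otherwise $m>60$ and $r>8/\sqrt m$.

Lemma 3.2 with $k=2$ gives $\mathbb E[L_t^2(1-S_t)]\le1$. By the Cauchy-Schwarz inequality and (3.6),

$$\mathbb E[L_t;\ L_t>1+r,\ S_t\le1/m]\le\sqrt2\,e^{-mr^2/16}=\frac{\sqrt2}{nm}.$$

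Summing over $1\le t\le n$, we obtain

$$\mathbb E(1-L_\rho)^+=\mathbb E(L_\rho-1)^+\le r+\frac{\sqrt2}m+\frac1{q+1}\le1.1\,r+\frac1{q+1}.$$

On $\{n<\tau'\}$ we have $\rho=n$ and $S_n\le1/m$. The bound for $L_n$ follows, and (3.7) with $\mu=m$ gives the bound for $f$. ∎

## 6 Some applications

### 6.1 False alarms

We prove Proposition 2.4. Put $v=\mathbb E(L_n-1)^2$. The quantity $LS=\sum_ju_j^2/\sum_ju_j$ is convex in the family masses, so it is a submartingale along the filtration of Lemma 3.1.

If $\tau\le n$, then by step $n$ either $L$ has fallen below $1/2$ or $LS$ has exceeded $1/(2m)$. Doob's inequality gives

$$\mathbb P(\tau\le n)\le4v+2m\,\mathbb E[L_nS_n].$$

To conclude, use $LS\le2S+2(L-1)^2$, which follows by separating the cases $L\le2$ and $L>2$. ∎

### 6.2 Calibrating the number of particles

Lee and Whiteley [14] proposed doubling $N$ until an estimated variance is small, and supported this by experiments. Theorem 2.2 gives a version with a guarantee.

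**Corollary 6.1** *Assume (D) and (G), and fix a horizon $n$ and a tolerance $0<\delta<1$. For $k=1,2,\dots$, run the multinomial algorithm with*

$$N_k=2^k,\qquad m_k=(50\kappa/\delta)^2k^5,$$

*skipping the indices with $m_k>N_k$. Return the first run with $\tau>n$. The procedure stops almost surely. For every test function $f$, its output satisfies*

$$\mathbb E|L_n-1|\le\delta,\qquad\mathbb E|\eta_n^N(f)-\eta_n(f)|\le\delta.$$

**Proof:** Each expected error is at most the sum over $k$ of the bounds of Theorem 2.2, that is,

$$\sum_k34\kappa\sqrt{\frac{k\log2}{m_k}}=\frac{34\sqrt{\log2}}{50}\cdot\frac{\pi^2}6\,\delta<\delta.$$

For termination, use $\mathbb ES_t^-\le\mathbb ES_{t-1}+1/N$ and $S_t\le\kappa^2S_t^-$. By Markov's inequality, run $k$ raises an alarm with probability at most $n(n+1)\kappa^{2n}m_k/N_k$, which tends to zero. ∎

By Proposition 2.4, run $k$ passes with probability at least $1/2$ once its two mean square errors sum to at most $1/(16m_k)$. The procedure thus adapts to the actual accuracy of the algorithm, with no knowledge of mixing constants.

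### 6.3 Gaussian observations

Since Theorem 2.2 does not count time steps, (G) can sometimes be obtained by splitting the data. We use the Gaussian revelation familiar from stochastic localization [7].

Suppose an observation is $h(X)$ plus standard Gaussian noise in $\mathbb R^d$, with $|h|\le\bar h$. Draw a Brownian bridge on $[0,1]$ from the origin to the observed value. Given $X$, this is a Brownian motion with drift $h(X)$. Cut it whenever it has moved by $1/(4\bar h)$ or a time $1/(3\bar h^2)$ has elapsed, and reveal the pieces one at a time with the signal held fixed.

A piece with displacement $z$ and duration $s$ has likelihood $\exp(h\cdot z-|h|^2s/2)$. So (D) is preserved, and (G) holds with $\kappa=e^{2/3}<2$. There are almost surely finitely many pieces, and the original posterior is reached at a $(\mathcal Y_t)$-stopping time. Theorem 2.2 therefore applies to the split algorithm, with a bound that involves neither $d$ nor $\bar h$.

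## 7 On sharpness and the role of the hypotheses

One family of models serves throughout. The hidden state consists of a constant bit $H$ with $\mathbb P(H=1)=p$, and of independent fair signs $V_t$. There are $n=n_1+n_2$ observations in $\{-1,1\}$, with

$$G_t=\tfrac12\big(1+\tfrac13HV_ty\big)\quad(t\le n_1),\qquad G_t=\tfrac12\big(1+\tfrac13(2H-1)y\big)\quad(t>n_1).$$

Condition (G) holds with $\kappa=2$, and $\eta_t(H)=p$ for $t\le n_1$.

Unless stated otherwise we do not resample. For $t\le n_1$, let $K_t=L_t\eta_t^N(H)$. Given the data, the products $V_t^iY_t$ are independent fair signs. So $K$ is a nonnegative martingale of mean $p$, independent of the data and of the true state. Since $\log\frac43+\log\frac23<0$, we have $K_{n_1}\to0$ in probability as $n_1\to\infty$.

### 7.1 The rate

**Proposition 7.1** *For every $m\ge1$ and $N\ge2m$, one of these models satisfies, under (D),*

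$$\mathbb P\big(\tau>n,\ |\eta_n^N(H)-\eta_n(H)|\ge1/2\big)\ge\frac1{64\sqrt m}.$$

**Proof:** Take $p=1/(16\sqrt m)$. By the law of large numbers, we can choose $n_2$ so that, given $H=1$, we have $\eta_n(H)\ge3/4$ with probability at least $1/2$. Then choose $n_1$ so that $K_{n_1}\le4p\,2^{-n_2}$ with probability at least $3/4$.

By Doob's inequality, $\max_tK_t\le4p$ with probability at least $3/4$. The two events concerning $K$ therefore hold together with probability at least $1/2$. Suppose that they do.

Since $K_0\le1/4$, at least $3N/4$ particles have $H=0$, and their weights remain equal. Each of the last $n_2$ steps at most doubles the particle odds in favour of $H=1$. So these odds never exceed $16p/3=1/(3\sqrt m)$. It follows that

$$S_t\le\frac4{3N}+\frac1{9m}<\frac1m\quad(t\le n),\qquad\eta_n^N(H)\le\frac14 .$$

By independence, the probability in the statement is at least $p/4$. ∎

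Thus the order $m^{-1/2}$ in Theorem 2.2 is attained however large $N$ is. The example also shows that the first moment bound cannot be replaced by exponential concentration.

### 7.2 The hypotheses

In the first four examples, take $p=1/2$ and $n_2=0$, fix a large $N$, and let $n_1\to\infty$. Write $N_0\approx N/2$ for the number of initial particles with $H=0$.

1. **The whole run must be monitored.** The final effective sample size tends to $N_0$. Yet $\eta_n^N(H)\to0$, while $\eta_n(H)=1/2$.

2. **Theorem 2.2 needs a bound on $\kappa$.** Present the same data as a single observation. The effective sample size is $N$ before it and about $N_0$ after it, and the error is again about $1/2$.

3. **Ordinary tempering is not certified.** Raise the whole likelihood to a power that increases slowly from $0$ to $1$. With probability tending to one, the particles with $H=0$ have the largest weight at every temperature. The effective sample size then never falls below $N_0$, and the error persists. Tempering lacks the martingale property (3.1), even when the data come from the model.

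4. **The ordinary effective sample size is not enough.** Resample multinomially at every step. The ordinary effective sample size is always at least $N/4$. Eventually all particles share one ancestor, and the error is $1/2$.

5. **The data cannot be arbitrary.** Take $n_1=0$, $p=N^{-2}$ and $Y_t=1$ for all $t$. With probability at least $1-1/N$, no particle has $H=1$ and $A_t=N$ throughout. Yet $\eta_n(H)\to1$ as $n\to\infty$.

## Appendix

### Proof of Lemma 3.2

Write $u^i=\omega_{t-1}^i/Z_{t-1}$. Call a tuple of particles *separated* if its members belong to pairwise distinct families. Then $\Lambda(U_t^-;f_1,\dots,f_k)$ is a sum over separated tuples of children. The members of such a tuple are distinct, and their parents form a separated tuple.

If there is no selection, independence of the mutations gives equality in (3.2).

If there is a selection, each child has weight $L_{t-1}/N$ on this scale. Let $\pi(c,i)$ be the conditional probability that child $c$ chooses parent $i$. Distinct children choose and mutate independently, so the left side of (3.2) equals

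$$\sum_{(i_1,\dots,i_k)\text{ separated}}\ \ \sum_{c_1,\dots,c_k\text{ distinct}}\ \prod_{l=1}^k\frac{L_{t-1}}N\,\pi(c_l,i_l)\,M_tf_l(\xi_{t-1}^{i_l}).$$

All terms are nonnegative, so dropping the requirement that the $c_l$ be distinct gives an upper bound. Since $\frac{L_{t-1}}N\sum_c\pi(c,i)=u^i$, this upper bound is the right side of (3.2).

At time zero,

$$\mathbb E_Y\,\Lambda(U_0;f_1,\dots,f_k)=\frac{N(N-1)\cdots(N-k+1)}{N^k}\prod_l\eta_0(f_l)\le\prod_l\eta_0(f_l).$$

The second assertion follows by induction on $t$. Inequality (3.2) passes from $(U_{t-1},\eta_{t-1})$ to $(U_t^-,\eta_t^-)$. Replacing each $f_l$ by $g_tf_l$ then passes to $(U_t,\eta_t)$. ∎
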